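# The cost of matching test and generated likelihoods in sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is expected to give the same average log-likelihood to its own samples as to fresh data. Fanthomme, Rizzato, Cocco and Monasson observed that, with an $L_2$ penalty, the regularization strength $\gamma^{cross}$ achieving this equality is very close to the strength $\gamma^{opt}$ maximizing the test likelihood. They left the $L_1$ case open. We show that on sparse networks the equality has a polynomial cost.

We consider well-conditioned Gaussian models with $n$ unit-variance variables, bounded degree, and order $n$ couplings bounded away from zero. The number $p$ of samples satisfies $\alpha_0n\le p\le n^{2-\delta}$. Take any convex penalty on the off-diagonal couplings that is invariant under their permutations and sign changes. If the generated likelihood of the fit is at least its test likelihood, then with high probability its Kullback–Leibler loss is at least of order $n\sqrt{\log n/p}$. The $L_1$ penalty attains this order at its first crossing, while its loss at $\gamma^{opt}$ is of order $n\log n/p$. We determine both strengths asymptotically. For $p=\alpha n$, the ratio $\gamma^{opt}/\gamma^{cross}$ tends to $\sqrt2$, whatever $\alpha$ and the network, and the two losses are of order $\log n$ and $\sqrt{n\log n}$. A small change of temperature applied at $\gamma^{opt}$ achieves the equality without increasing the loss.

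## 1 Introduction

The penalty used to infer a graphical model is usually tuned for predictive accuracy. When the model is meant to produce new data, a second requirement is natural: under the inferred model, generated samples should be as likely as real ones. Fanthomme et al. (2022) compared the two criteria. For the $L_2$ penalty they found that the corresponding strengths nearly coincide, and they suggested that this depends little on the network or on the regularization scheme. For the $L_1$ penalty their simulations gave two distinct strengths of similar magnitude. They asked for an analysis of this difference and for a prediction of the optimum.

We answer both questions for sparse, well-conditioned Gaussian models, and we show how far the coincidence can be extended. The two $L_1$ strengths differ only by a constant factor. The losses of the two models, however, differ by a factor of order $\sqrt{p/\log n}$. Changing the shape of the penalty does not help, as long as it is convex, treats all couplings alike and leaves the diagonal free. Our lower bound holds simultaneously for all such penalties, including those chosen with knowledge of the true model.

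The $L_1$ estimator is the graphical lasso (Friedman et al., 2008). Its classical error bounds take the penalty to be a large multiple of $\sqrt{\log n/p}$. They also assume either many more samples than edges (Rothman et al., 2008) or an incoherence condition (Ravikumar et al., 2011). We need neither assumption, and the crossing occurs below the range of penalties they cover. Lyu et al. (2024) exhibit a different conflict, between tuning for prediction and recovering the graph. Catania et al. (2025) compute train and test likelihoods for spectral penalties by random matrix theory.

The closest precedent for our argument is Bellec (2018). In linear regression, he bounds the error of convex estimators from below by a *noise barrier* when the penalty is weak, and by a bias when it is strong. We use both mechanisms. His bounds leave room for the fast rate at a well-chosen penalty. Here the equality of likelihoods forces the loss to be *linear* in the bias, and this excludes the fast rate. Celentano and Montanari (2022) prove another barrier for convex penalties in regression, which concerns the gap to the Bayes risk.

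Section 2 defines the model and the estimators. The results are stated in Section 3 and proved in Section 4, using estimates on the sampling noise from Appendix A. Section 5 discusses their scope.

## 2 Sparse Gaussian model and convex regularizations

### 2.1 Model and assumptions

We observe $p$ independent samples from $P=\mathcal N(0,C)$ on $\mathbb R^n$, with empirical covariance $S=\frac1p\sum_k x^k(x^k)^T$. Let $K=C^{-1}$. The couplings are $J_{ij}=-K_{ij}$ for $i\ne j$, and $|J|_1=\sum_{i\ne j}|J_{ij}|$.

An off-diagonal pair $e=(i,j)$ is an *edge* if $K_e\neq0$, and a *non-edge* otherwise. Pairs are ordered. We let $n\to\infty$ and assume, for fixed positive constants $\kappa,d,\theta,\alpha_0,\delta$:

- **(H1)** $C_{ii}=1$ for all $i$, and the spectrum of $C$ lies in $[1/\kappa,\kappa]$.
- **(H2)** Each row contains at most $d$ edges, there are at least $\theta n$ edges, and $|K_e|\ge\theta$ on edges.
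- **(H3)** $\alpha_0n\le p\le n^{2-\delta}$.

In particular $\theta^2n\le|J|_1\le\kappa dn$. Every fixed sampling ratio $\alpha=p/n>0$ is allowed.

We write $\langle M,N\rangle=\operatorname{Tr}MN$ for symmetric matrices. The Frobenius norm, operator norm and largest absolute entry are $\|M\|_F$, $\|M\|$ and $|M|_\infty$. The letters $c$ and $A$ denote positive constants depending only on the five constants above, and may change from line to line. "With high probability" means with probability tending to one.

### 2.2 Maximum A Posteriori estimators

Let $R$ be a convex function of the entries $(M_{ij})_{i<j}$, with values in $(-\infty,+\infty]$ and not identically infinite. Assume that $R$ is unchanged when these entries are permuted or their signs are changed. An **admissible fit** is a minimizer, for some such $R$,

$$K^*\in\operatorname*{argmin}_{M\succ0}\ \big\{\langle S,M\rangle-\log\det M+R(M)\big\}.\tag{1}$$

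This covers the off-diagonal $L_q$ penalties with $q\ge1$, the elastic net, the Huber and sorted-$L_1$ penalties, and their constrained forms. The function $R$ may depend on the data and on $C$. We set $C^*=(K^*)^{-1}$ and $P^*=\mathcal N(0,C^*)$.

The matrix $G=C^*-S$ is a subgradient of $R$ at $K^*$: we have $R(M)-R(K^*)\ge\langle G,M-K^*\rangle$ for all symmetric $M$. Take for $M$ the matrix $K^*$ with its diagonal modified, or one coupling negated, or two couplings exchanged up to a common sign. This gives

$$G_{ii}=0,\qquad (G_e-sG_f)(K^*_e-sK^*_f)\ge0\quad\text{for all off-diagonal }e,f\text{ and }s=\pm1.\tag{2}$$

In particular,

$$G_eK_e^*\ge0,\qquad |K^*_e|>|K^*_f|\ \Longrightarrow\ |G_e|\ge|G_f|.\tag{3}$$

The **$L_1$ fit** of strength $\gamma>0$ corresponds to $R=\gamma h$, where $h(M)=\sum_{i\ne j}|M_{ij}|$. Other normalizations multiply all strengths by a common factor.

This fit exists, is unique and is continuous in $\gamma$. Indeed, for small $s>0$ we have $\langle S,M\rangle+\gamma h(M)\ge\langle(1-s)S+s\operatorname{diag}S,M\rangle$, and the matrix on the right is almost surely positive definite. The strictly convex objective therefore has compact sublevel sets, locally uniformly in $\gamma$.

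### 2.3 Test and generated likelihoods

The test and generated likelihoods are the averages of the log-density of $P^*$ under $P$ and under $P^*$. Up to a common constant,

$$L_{test}=\tfrac12\log\det K^*-\tfrac12\langle K^*,C\rangle,\qquad L_{gen}=\tfrac12\log\det K^*-\tfrac n2 .$$

We measure the error by

$$D=\mathrm{KL}(P\|P^*),\qquad D'=\mathrm{KL}(P^*\|P),\qquad Q=2(D+D').$$

The loss $D$ is the deficit of $L_{test}$ relative to the true model. Along the $L_1$ path, $\gamma^{opt}$ denotes a maximizer of $L_{test}$, and a *crossing* is a strength at which $L_{gen}=L_{test}$.

The remaining notation is collected below.

| Symbol | Quantity |
|---|---|
| $W=S-C$ | sampling noise |
| $G=C^*-S$ | mismatch between fitted and empirical covariances |
| $E=C^*-C=G+W$ | error on the covariance |
| $\Delta=K^*-K$ | error on the inverse covariance |
| $T_\gamma$ | matrix with entries $\operatorname{sign}(W_{ij})(\lvert W_{ij}\rvert-\gamma)_+$ |

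Since $Q=\langle K^*,C\rangle+\langle K,C^*\rangle-2n$, we have the exact identity

$$2(L_{gen}-L_{test})=Q-\langle K,G\rangle-\langle K,W\rangle.\tag{4}$$

The last term will be negligible. A crossing therefore equates the loss $Q$ with the first-order bias $\langle K,G\rangle$.

## 3 Main results

Two scales appear:

$$\gamma_c=\sqrt{\frac{\log(n^2/p)}{p}},\qquad \gamma_o=\sqrt{\frac{2\log n}{p}} .$$

By (H3), for large $n$ we have $c\gamma_o\le\gamma_c\le\gamma_o\to0$ and $\log n\ll n\gamma_c\le A\sqrt{n\log n}$.

### 3.1 General convex regularizations

**Theorem 1.** *Assume (H1)–(H3) and fix $\varepsilon>0$. With high probability, the following hold simultaneously for all admissible fits.*

*(i) $\ D+(L_{test}-L_{gen})_+\ \ge\ c\,n\gamma_c$.*

*(ii) If $L_{gen}\ge L_{test}$, then*

$$\big(1+A|C^*-S|_\infty\big)\,(D+D')\ \ge\ \frac{1-\varepsilon}{2}\,\gamma_c|J|_1 .$$

Part (i) also rules out approximate crossings. A fit with $D=o(n\gamma_c)$ must generate samples whose log-likelihood falls short of that of real data by order $n\gamma_c$ or more.

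### 3.2 $L_1$ regularization

**Theorem 2 (crossing).** *Assume (H1)–(H3). There is a constant $\gamma_0>0$ such that the following hold with high probability. The $L_1$ path has a crossing in $(0,\gamma_0]$, and every such crossing satisfies*

$$\gamma^{cross}=(1+o(1))\gamma_c,\qquad D+D'=\big(\tfrac12+o(1)\big)\gamma_c|J|_1,\qquad D\asymp n\gamma_c .$$

*Every $\gamma\ge\gamma_0$ gives $D\ge cn$.*

So the order in Theorem 1(i) is attained. The constant in Theorem 1(ii) is attained too, since the $L_1$ fit has $|C^*-S|_\infty\le\gamma$. Thus, among admissible fits with $L_{gen}\ge L_{test}$ that reproduce every empirical correlation up to $o(1)$, the $L_1$ fit has asymptotically the smallest value of $D+D'$.

To describe the optimum, let $\mathcal Z=\partial h(K)$. This is the set of symmetric matrices with zero diagonal, equal to $\operatorname{sign}K_e$ on edges, and with entries in $[-1,1]$ on non-edges. Put

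$$a_n=\min_{Z\in\mathcal Z}\operatorname{Tr}(KZKZ),\qquad\text{so that}\qquad \theta n/\kappa^2\le a_n\le\kappa^2dn .$$

**Theorem 3 (optimum).** *Assume (H1)–(H3). With high probability, $L_{test}$ attains its maximum on the $L_1$ path, and every maximizer satisfies*

$$\gamma^{opt}=(1+o(1))\gamma_o,\qquad D=\big(\tfrac12+o(1)\big)\frac{a_n\log n}{p},\qquad L_{test}-L_{gen}=\big(\tfrac12+o(1)\big)\gamma_o|J|_1 .$$

*Replace $K^*$ by $\beta K^*$, where $\beta=n/\langle K^*,C\rangle=1+(1+o(1))\gamma_o|J|_1/n$. The resulting model has $L_{gen}=L_{test}$ exactly, and its loss $D$ is no larger.*

The value $\gamma_o$ is the analogue of the universal threshold of Donoho and Johnstone (1994) for $n$ signals among $n^2$ entries. Theorems 2 and 3 give the following comparison, where $\gamma^{cross}$ is the first crossing.

**Corollary 4.** *Under (H1)–(H3), if $\log p/\log n\to\nu\in[1,2)$, then with high probability*

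$$\frac{\gamma^{cross}}{\gamma^{opt}}=\sqrt{1-\frac\nu2}+o(1),\qquad \frac{D(\gamma^{cross})}{D(\gamma^{opt})}\asymp\sqrt{\frac p{\log n}} .$$

### 3.3 Example: the uniform ring

Consider the ring of Fanthomme et al. (2022), with a fixed coupling $\sigma>0$ between neighbours. The constant diagonal of $K$ is chosen so that $C_{ii}=1$. It tends to $\sqrt{1+4\sigma^2}>2\sigma$, so (H1) and (H2) hold, and $|J|_1=2\sigma n$.

For $p=\alpha n$ we obtain $\gamma^{opt}/\gamma^{cross}\to\sqrt2$. The loss $D$ is of order $\log n$ at the optimum. At the crossing,

$$D+D'=(1+o(1))\,\sigma\sqrt{n\log n/\alpha}.$$

## 4 Analysis of the crossing and optimal regularizations

### 4.1 Sampling noise

**Lemma 5.** *Fix $\varepsilon\in(0,1/2)$. There is $\rho>0$ such that the following hold with high probability.*

*(a) $|W|_\infty\le A\gamma_o$ and $|\langle K,W\rangle|\le\log n$.*

*(b) $\|\varphi(W)\|\le A$ for all odd $1$-Lipschitz functions $\varphi$, applied entrywise. In particular $\|T_\gamma\|\le A$ for all $\gamma$.*

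*(c) $\|T_{(1-\varepsilon)\gamma_c}\|_F^2\ge n^{1+\rho}\gamma_c$ and $\|T_{(1-\varepsilon)\gamma_o}\|_F^2\ge n^{1+\rho}\gamma_o^2$.*

*(d) $\|T_{(1+\varepsilon)\gamma_c}\|_F^2=o(n\gamma_c)$ and $\|T_{(1+\varepsilon)\gamma_o}\|_F^2=o(n\gamma_o^2)$. For both matrices, the largest $\ell_1$ norm of a row is $o(1)$.*

The proof is in Appendix A. We work on this event from now on, with $n$ large. The event does not depend on the penalty. We often bound the operator norm of a symmetric matrix by its largest row $\ell_1$ norm.

### 4.2 Comparison of the losses

Write $\|H\|_C^2=\operatorname{Tr}(CHCH)$, $\|H\|_K^2=\operatorname{Tr}(KHKH)$ and $m=\min(D,D')$.

**Lemma 6.** *For any $K^*\succ0$ we have $Q=-\langle E,\Delta\rangle$. For any symmetric $H$,*

$$|\langle E,H\rangle|\le A\big(\sqrt D\,\|H\|_F+Q\|H\|\big),\qquad|\langle\Delta,H\rangle|\le A\big(\sqrt D\,\|H\|_F+D\|H\|\big).\tag{5}$$

*If moreover $\|H\|\le\omega^2$ with $0<\omega\le1/2$, then*

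$$|\langle E,H\rangle|\le(2+A\omega)\sqrt m\,\|H\|_C+A\omega Q,\qquad|\langle\Delta,H\rangle|\le(2+A\omega)\sqrt m\,\|H\|_K+A\omega Q.\tag{6}$$

*Proof.* Let $x_k$ be the eigenvalues of $K^{1/2}C^*K^{1/2}$. Then

$$2D=\sum_k\Big(\frac1{x_k}-1+\log x_k\Big),\qquad 2D'=\sum_k(x_k-1-\log x_k),\qquad Q=\sum_k\frac{(x_k-1)^2}{x_k}.$$

In the corresponding eigenbasis, $K^{1/2}EK^{1/2}$ and $C^{1/2}\Delta C^{1/2}$ are diagonal, with entries $x_k-1$ and $1/x_k-1$. This gives $Q=-\langle E,\Delta\rangle$. It also gives

$$\langle E,H\rangle=\sum_k(x_k-1)u_k,\qquad\langle\Delta,H\rangle=\sum_k(1/x_k-1)v_k,$$

where $u_k$ and $v_k$ are the diagonal entries of $C^{1/2}HC^{1/2}$ and $K^{1/2}HK^{1/2}$ in that basis. They satisfy $\sum u_k^2\le\|H\|_C^2$, $\sum v_k^2\le\|H\|_K^2$ and $|u_k|,|v_k|\le\kappa\|H\|$.

For $x\in[1/2,2]$, both $(x-1)^2$ and $(1/x-1)^2$ are at most $A(1/x-1+\log x)$. On these terms we use Cauchy–Schwarz. For other $x$, we use $|x-1|\le2(x-1)^2/x$ and $|1/x-1|\le A(1/x-1+\log x)$. This proves (5).

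For (6), split the sums at $|x-1|=\omega$. If $|x-1|\le\omega$, both $(x-1)^2$ and $(1/x-1)^2$ are at most $2+A\omega$ times the summand of $2D$, and likewise for $2D'$. If $|x-1|>\omega$, both $|x-1|$ and $|1/x-1|$ are at most $(2/\omega)(x-1)^2/x$. ∎

Call an edge *bad* if $|\Delta_e|>\theta/2$, and *good* otherwise. Let $b$ be the number of bad edges. Apply (5) with $H$ equal to $\operatorname{sign}\Delta_e$ on bad edges and zero elsewhere. This gives $\theta b/2\le A(\sqrt{Db}+D)$. Apply it also with $H=\Delta/\|\Delta\|_F$. We obtain

$$b\le AD,\qquad\|\Delta\|_F\le A(\sqrt D+D).\tag{7}$$

In general $Q$ can be much larger than $D$, because of large eigenvalues of $C^*$. The next lemma excludes this for admissible fits. Let $E_0$ be the restriction of $E$ to the diagonal and the edges.

**Lemma 7.** *Every admissible fit satisfies $|E|_\infty\le3$, $|G|_\infty\le4$, $\|E_0\|_F^2\le AQ$ and $Q\le AD$.*

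*Proof.* We have $C^*_{ii}=S_{ii}\le2$, so the entries of $C^*$ and $S$ are at most $2$ in absolute value. This gives the first two bounds, and also $\|E_0\|\le3(d+1)$.

By (5), $\|E_0\|_F^2=\langle E,E_0\rangle\le A(\sqrt Q\|E_0\|_F+Q)$, which gives the third bound. Using (5) again,

$$|\langle E_0,\Delta\rangle|\le A(\sqrt{DQ}+D).\tag{8}$$

For the non-edges we use the parametrization of monotone graphs due to Minty (1962). By (2), the points $\pm(K_e^*,G_e)$ form a chain for the coordinatewise order on $\mathbb R^2$. Join consecutive points by segments, and extend both ends by half-lines of slope one. The resulting curve is nondecreasing and symmetric about the origin.

Fix $\eta\in(0,1]$. For each real $y$, the curve has a unique point $(k,g)$ with $k/\eta+g=y$. Set $\varphi(y)=k/\eta$. Both $\varphi(y)$ and $y-\varphi(y)$ are nondecreasing, so $\varphi$ is $1$-Lipschitz. It is also odd.

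Let $\Phi$ equal $\varphi(W)$ on non-edges and zero elsewhere. By Lemma 5(a,b), $\|\Phi\|\le A$, with $A$ independent of $\eta$.

For a non-edge $e$, the point $(K_e^*,G_e)=(\Delta_e,E_e-W_e)$ lies on the curve. So does $(-\eta\Phi_e,\ \Phi_e-W_e)$, which corresponds to $y=-W_e$. Monotonicity of the curve gives

$$(E_e-\Phi_e)(\Delta_e+\eta\Phi_e)\ge0 .$$

Summing over non-edges and applying (5),

$$\begin{aligned}-\langle E-E_0,\Delta\rangle&\le\eta\langle E,\Phi\rangle-\langle\Delta,\Phi\rangle-\eta\|\Phi\|_F^2\\&\le A\sqrt D\|\Phi\|_F+A\eta Q+AD-\eta\|\Phi\|_F^2\ \le\ A\eta Q+AD/\eta .\end{aligned}$$

Choose $\eta$ so that $A\eta\le1/2$ in the last expression, and add (8). We get $Q/2\le A(\sqrt{DQ}+D)$, hence $Q\le AD$. ∎

### 4.3 Lower bound for convex regularizations

*Proof of Theorem 1.* We may take $\varepsilon<1/2$. If $Q>\gamma_c|J|_1$, then (ii) is immediate and (i) follows from Lemma 7. So assume

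$$Q\le\gamma_c|J|_1\le An\gamma_c\le A\sqrt{n\log n}.\tag{9}$$

Put $\gamma_-=(1-\varepsilon)\gamma_c$ and $T=T_{\gamma_-}$. Call an off-diagonal pair *strong* if $|K^*_e|\ge\theta/2$. By (7) and (9), the number of strong pairs is at most

$$dn+4\|\Delta\|_F^2/\theta^2\le An\log n .$$

*Step 1: every strong pair has $|G_e|>\gamma_-$.* Suppose that one of them has $|G_e|\le\gamma_-$. By (2) and (3), every pair $f$ that is not strong, diagonal ones included, has $|G_f|\le\gamma_-$. For such a pair,

$$E_fT_f=(W_f+G_f)T_f\ge T_f^2 .$$

For a strong pair we use instead $E_fT_f\ge T_f^2-4|W|_\infty$. Lemma 5(a,c) then gives

$$\langle E,T\rangle\ge\|T\|_F^2-An\gamma_o\log n\ge\tfrac12\|T\|_F^2 .$$

By (5) and Lemma 5(b), it follows that $\|T\|_F^2\le AQ$. Hence $n^{1+\rho}\gamma_c\le AQ$, which contradicts (9).

*Step 2: the bias on the true edges.* A good edge is strong, and $K^*_e$ has the sign of $K_e$. By (3) and Step 1, $K_eG_e\ge\gamma_-|K_e|$ on good edges. Since $G$ has zero diagonal,

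$$\langle K,G\rangle\ge\gamma_-|J|_1-\kappa b\,(\gamma_-+|G|_\infty).$$

Now $b\le AQ=o(n)$ and $|\langle K,W\rangle|\le\log n=o(n\gamma_c)$. Identity (4) yields

$$(1+A|G|_\infty)\,Q+2(L_{test}-L_{gen})\ \ge\ (1-2\varepsilon)\gamma_c|J|_1 .$$

This proves (ii), after renaming $\varepsilon$. For (i), take $\varepsilon=1/4$ and use $|G|_\infty\le4$ and $Q\le AD$. ∎

### 4.4 Asymptotics of $\gamma^{cross}$

For the $L_1$ fit we have $G/\gamma\in\partial h(K^*)$. Thus $|G|_\infty\le\gamma$, and $G_e=\gamma\operatorname{sign}K_e$ on good edges. We record four consequences.

First, by (7),

$$0\le\gamma|J|_1-\langle K,G\rangle\le A\gamma Q.\tag{10}$$

Second, if $\gamma\le\gamma'$ then $\langle E,T_{\gamma'}\rangle\ge\|T_{\gamma'}\|_F^2$, as in Step 1 above. By (5), Lemma 5(b) and Lemma 7,

$$D\ge c\|T_{\gamma'}\|_F^2\qquad(\gamma\le\gamma').\tag{11}$$

Third,

$$D\ge cn\min(\gamma^2,1)\qquad(\gamma\ge2|W|_\infty).\tag{12}$$

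Indeed, if $b\ge\theta n/2$ this follows from (7). Otherwise at least $\theta n/2$ edges are good, and each has $|E_e|\ge\gamma/2$. We then apply $\|E_0\|_F^2\le AD$.

Fourth, subdifferentials are monotone. For any symmetric $E^\circ$ and $\Delta^\circ$,

$$(E^\circ-W)/\gamma\in\partial h(K+\Delta^\circ)\quad\Longrightarrow\quad\langle E-E^\circ,\Delta-\Delta^\circ\rangle\ge0.\tag{13}$$

*Proof of Theorem 2.* Fix $\varepsilon\in(0,1/2)$ and put $\gamma_\pm=(1\pm\varepsilon)\gamma_c$.

*Weak penalties.* Let $\gamma\le\gamma_-$. By (11) and Lemma 5(c), $Q\ge cn^{1+\rho}\gamma_c$. This exceeds $\gamma|J|_1+\log n$, so (4) and (10) give $L_{gen}>L_{test}$.

*Stronger penalties.* Let $\gamma_+\le\gamma\le\gamma_0$. Define $E^\circ$ to be $W_{ii}$ on the diagonal, $W_e+\gamma\operatorname{sign}K_e$ on edges, and $(T_{\gamma_+})_e$ on non-edges. Then $(E^\circ-W)/\gamma\in\partial h(K)$. By Lemma 5(a,d),

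$$\|E^\circ\|\le d\gamma_0+o(1),\qquad\|E^\circ\|_F^2\le An\gamma^2+o(n\gamma_c).$$

Apply (13) with $\Delta^\circ=0$, and then (5):

$$Q\le-\langle E^\circ,\Delta\rangle\le A\sqrt Q\,\|E^\circ\|_F+AQ\|E^\circ\| .$$

If $\gamma_0$ is a small enough constant, the last term is at most $Q/2$. Then $Q\le A\|E^\circ\|_F^2\le(A\gamma_0+o(1))\,n\gamma$. By (4) and (10),

$$2(L_{gen}-L_{test})\le(1+A\gamma)Q-\gamma|J|_1+\log n\le\big(A\gamma_0-\theta^2+o(1)\big)n\gamma .$$

This is negative once $\gamma_0$ is small enough, and the choice of $\gamma_0$ does not depend on $\varepsilon$.

*Conclusion.* By continuity there is a crossing in $(\gamma_-,\gamma_+)$, and there is none elsewhere in $(0,\gamma_0]$. At such a crossing, (4) and (10) give

$$Q=\gamma|J|_1+O(\gamma Q+\log n),$$

so $Q=(1+o(1))\gamma|J|_1$. Lemma 7 gives $D\asymp Q$. Since $\varepsilon$ is arbitrary, the asymptotic formulas follow. The claim for $\gamma\ge\gamma_0$ is (12). ∎

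### 4.5 Asymptotics of $\gamma^{opt}$

We need the exact constant in the bias. Without incoherence, the minimizer defining $a_n$ has no explicit form. We replace it by an approximation with boundedly many entries per row.

**Lemma 8.** *For each $\zeta\in(0,1)$ there are an integer $r$, independent of $n$, and deterministic symmetric matrices $Z\in\mathcal Z$ and $Y$ with the following properties. Both have at most $r$ nonzero entries per row, $|Y|_\infty\le r$, and $Z_eY_e=|Y_e|$ on non-edges. Moreover, each of*

$$\|Z\|_K^2,\qquad\|Y\|_C^2,\qquad-\langle Z,Y\rangle$$

*differs from $a_n$ by at most $A\zeta n$.*

*Proof.* The Euclidean projection $\Pi$ onto $\mathcal Z$ acts entrywise. The linear map $Z\mapsto KZK$ has spectrum in $[\kappa^{-2},\kappa^2]$. Hence

$$\Psi(Z)=\Pi(Z-\kappa^{-2}KZK)$$

is a contraction of ratio $1-\kappa^{-4}$. Its fixed point $Z^\infty$ is the minimizer defining $a_n$, and $\|Z^\infty\|_F\le A\sqrt n$.

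Let $Z^0\in\mathcal Z$ vanish on non-edges, and put $Z^{k+1}=\Psi(Z^k)$. Then $\|Z^k-Z^\infty\|_F\le A(1-\kappa^{-4})^k\sqrt n$. Set

$$Z=Z^{k+1},\qquad Y=\kappa^2\big(Z^k-\kappa^{-2}KZ^kK-Z^{k+1}\big).$$

On a non-edge, $Y_e\ne0$ only if the projection has clipped that entry, and then $Z_e=\operatorname{sign}Y_e$. Also $\|Y+KZK\|_F\le2\kappa^2\|Z^k-Z^{k+1}\|_F$.

Choose $k$, depending on $\zeta$ but not on $n$, so that $\|Z-Z^\infty\|_F$ and $\|Y+KZK\|_F$ are at most $\zeta\sqrt n$. The three estimates follow, because $\|KZK\|_C=\|Z\|_K$. Finally, $K$ has at most $d+1$ nonzero entries per row. So the row supports and the entries of $Z$ and $Y$ are bounded in terms of $k$, $d$ and $\kappa$. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1/2)$ and a small $\zeta>0$, and take $Z,Y,r$ from Lemma 8. The $o(1)$ terms below may depend on these choices, but the constants $A$ do not.

*Step 1: lower bound near $\gamma_o$.* Let $\gamma\in[\gamma_o/2,A_1\gamma_o]$, for any fixed $A_1$. On the diagonal and on good edges, $G_e=\gamma Z_e$. On non-edges, $G_eY_e\le\gamma|Y_e|=\gamma Z_eY_e$. Therefore

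$$\langle G,Y\rangle\le\gamma\langle Z,Y\rangle+2r\gamma b .$$

The variable $\langle W,Y\rangle$ is centered, with variance $2\|Y\|_C^2/p\le A$. With high probability it is at most $\log n=o(n\gamma)$ in absolute value. Using $b\le AD$, we get

$$-\langle E,\gamma Y\rangle\ge\gamma^2(a_n-A\zeta n)-o(D).$$

On the other hand, $\|\gamma Y\|\le\gamma r^2\to0$. By (6), Lemma 7 and the inequality $2\sqrt D\,t\le2D+t^2/2$,

$$-\langle E,\gamma Y\rangle\le(2+o(1))D+\tfrac12\gamma^2(a_n+A\zeta n).$$

Hence, uniformly in this range of $\gamma$,

$$D\ge\big(\tfrac14-A\zeta\big)a_n\gamma^2.\tag{14}$$

*Step 2: upper bound at $\gamma=(1+\varepsilon)\gamma_o$.* Let $\mathcal S$ be the union of the diagonal and the supports of $Z$ and $Y$. Let $V$ equal $W$ on $\mathcal S$ and $T_\gamma$ elsewhere.

The expected value of $\sum_{e\in\mathcal S}W_e^2$ is at most $2(2r+1)n/p=o(n\gamma^2)$. By Markov's inequality and Lemma 5(a,d), with high probability

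$$\|V\|_F^2=o(n\gamma^2),\qquad\|V\|=o(1).$$

Put $E^\circ=\gamma Z+V$ and $\Delta^\circ=\gamma Y$. The matrix $(E^\circ-W)/\gamma$ equals $Z$ on $\mathcal S$ and has entries in $[-1,1]$ elsewhere. Since $\gamma r<\theta$, it belongs to $\partial h(K+\gamma Y)$. So (13) gives

$$Q\le-\langle E,\gamma Y\rangle-\langle\Delta,E^\circ\rangle+\langle E^\circ,\gamma Y\rangle .$$

Let $B=\gamma\sqrt{a_n}$. By Lemma 8, both $\|\gamma Y\|_C$ and $\|E^\circ\|_K$ are at most $(1+A\zeta)B$, and $\langle E^\circ,\gamma Y\rangle\le-(1-A\zeta)B^2$. Both matrices have operator norm $o(1)$, so (6) yields

$$(1-o(1))\,Q\le4(1+A\zeta)\sqrt m\,B-(1-A\zeta)B^2 .$$

We have $Q=4m+2|D-D'|$. The last display therefore implies first that $Q\le AB^2$, and then that

$$(2\sqrt m-B)^2+2|D-D'|\le A\zeta B^2 .$$

Consequently

$$D\big((1+\varepsilon)\gamma_o\big)\le\big(\tfrac14+A\sqrt\zeta\big)(1+\varepsilon)^2a_n\gamma_o^2.\tag{15}$$

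*Step 3: location of the optimum.* The right side of (15) is at most $An\gamma_o^2$. By (11) and Lemma 5(c), every $\gamma\le(1-\varepsilon)\gamma_o$ has a larger loss. By (12), so does every $\gamma\ge A_1\gamma_o$, if $A_1$ is large enough. Hence $D$ attains its minimum, and every minimizer lies between these two values.

Take $\zeta$ small in terms of $\varepsilon$. Then (14) and (15) force $\gamma^{opt}\le(1+2\varepsilon)\gamma_o$. They also give

$$\min_\gamma D=(1+O(\varepsilon))\,a_n\gamma_o^2/4 .$$

As $\varepsilon$ is arbitrary, the first two formulas of the theorem follow. At the optimum, $Q\le AD=o(n\gamma_o)$, so (4) and (10) give the third.

*Step 4: change of temperature.* Up to a constant, the test likelihood of $\beta K^*$ is

$$\tfrac n2\log\beta-\tfrac\beta2\langle K^*,C\rangle .$$

It is maximal at $\beta=n/\langle K^*,C\rangle$. At that value $\langle\beta K^*,C\rangle=n$, which is the condition $L_{gen}=L_{test}$. The expansion of $\beta$ follows from $\langle K^*,C\rangle=n-2(L_{test}-L_{gen})$, evaluated at $K^*$. ∎

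## 5 Conclusion

The equality $L_{gen}=L_{test}$ says that the inferred model cannot be improved by changing its temperature. It is the analogue of a unit calibration slope in regression (Cox, 1958).

Under (H1)–(H3), an admissible fit can reach this equality only at a loss of order at least $n\sqrt{\log n/p}$. A penalty strong enough to suppress the noise shrinks every good edge by a force of order $\gamma_c$ or more. This lowers the generated likelihood, relative to the test likelihood, at first order, and by (4) only a loss of the same size can compensate. Theorem 1 does not contradict the coincidence observed for $L_2$. It shows that, on sparse networks, an admissible family of fits can have its optimum at a crossing only if its best loss is already this large.

Theorem 3 shows that the conflict disappears when the penalty and the temperature are tuned separately. At the optimal $L_1$ penalty one should sample slightly below unit temperature. Lowering the temperature is established practice in protein design (Russ et al., 2020), and has been analysed in spherical Boltzmann machines by Tulinski et al. (2026). Like $\gamma^{opt}$ and $\gamma^{cross}$, our $\beta$ is defined through the true covariance, and in practice would be estimated on held-out data.

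The results are asymptotic, and we do not quantify the speed of convergence to $\sqrt2$. The sharp constant in the lower bound concerns $D+D'$ and fits with $|C^*-S|_\infty=o(1)$. For $D$ alone we determine the order. Non-convex penalties, pair-dependent weights and penalties acting on the diagonal, including the spherical formulation of Fanthomme et al. (2022), lie outside Theorem 1. Identity (4) has an analogue in every exponential family, but we have not proved the corresponding lower bound for Potts models.

## Appendix A. Estimates on the sampling noise

We prove Lemma 5 using the following standard facts (Vershynin, 2018; Petrov, 1975, Chapter VIII).

- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\ell^2}$.
- An $n\times p$ standard Gaussian matrix $X$ satisfies $\mathbb P(\|X\|>\sqrt n+2\sqrt p)\le e^{-p/2}$.
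- Let $\bar\xi$ be the mean of $p$ i.i.d. centered variables with variance $v\ge1$ and $\mathbb Ee^{c|\xi|}\le A$. For $|s|$ below a small constant, $\mathbb Ee^{ps\bar\xi}=\exp\{p(vs^2/2+O(|s|^3))\}$. For $0\le x=o(p^{1/6})$, Cramér's theorem gives $\mathbb P(\sqrt{p/v}\,\bar\xi>x)\sim\mathbb P(\mathcal N(0,1)>x)$. Both estimates are uniform over such laws.

Each $W_{ij}$ is a mean of this kind, with $v=1+C_{ij}^2$.

**Part (a).** The bound on $|W|_\infty$ follows from Chernoff's inequality and a union bound. The variable $\langle K,W\rangle$ is centered with variance $2n/p\le2/\alpha_0$, so Chebyshev's inequality gives the other bound.

**Concentration.** Write $S=C^{1/2}XX^TC^{1/2}/p$. Let $\tilde X$ be the Frobenius projection of $X$ onto the convex set $\Omega=\{\|X\|\le\sqrt n+2\sqrt p\}$, and let $\tilde W$ be the noise computed from $\tilde X$.

Since $n\le p/\alpha_0$, the map $X\mapsto\tilde W$ is $A/\sqrt p$-Lipschitz for the Frobenius norms. Also $W=\tilde W$ on $\Omega$, and Cauchy–Schwarz gives $\mathbb E\|W-\tilde W\|_F^2\le An^2e^{-p/4}$. So for large $n$ and every $1$-Lipschitz function $F$,

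$$\operatorname{Var}F(W)\le\frac Ap,\qquad\mathbb P\big(X\in\Omega,\ |F(W)-\mathbb EF(W)|>u+p^{-1/2}\big)\le2e^{-cpu^2}.\tag{16}$$

**Part (b).** First fix an odd $1$-Lipschitz function $\varphi$. Write $x_j=C_{ij}x_i+z$, with $z$ centered Gaussian and independent of $x_i$. Then $W_{ij}=C_{ij}W_{ii}+U$, where $U$ has a symmetric law. Since $\mathbb E\varphi(U)=0$,

$$|\mathbb E\varphi(W_{ij})|\le|C_{ij}|\sqrt{2/p}.$$

Hence $\|\mathbb E\varphi(W)\|\le\|C\|_F\sqrt{2/p}\le A$.

For unit vectors $y$ and $y'$, the function $W\mapsto y^T\varphi(W)y'$ is $1$-Lipschitz. The operator norm is at most twice the maximum of these forms over a $1/4$-net of the sphere, and such a net can be chosen with at most $9^n$ points.

On $[-1,1]$, every odd $1$-Lipschitz function is within $2/n$ of one of the $2^n$ odd functions having slope $\pm1$ on each interval $[k/n,(k+1)/n]$. We extend these by constants outside $[-1,1]$. When $|W|_\infty\le1$, this approximation changes the operator norm by at most $2$.

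Apply (16) with $u$ a large constant, and take a union bound over the $2^n9^{2n}$ choices. Since $p\ge\alpha_0n$, this proves (b).

**Parts (c) and (d).** Let $\gamma\asymp\gamma_o$ be deterministic, and put $N=ne^{-p\gamma^2/2}$.

Each row of $C$ has Euclidean norm at most $\kappa$. So at most $\kappa^2\sqrt{\log n}$ of its entries satisfy $C_{ij}^2>(\log n)^{-1/2}$. For these we use $\mathbb E(T_\gamma)_{ij}^2\le\mathbb EW_{ij}^2\le2/p$. For all other pairs, uniformly,

$$\mathbb E(T_\gamma)_{ij}^2=n^{o(1)}e^{-p\gamma^2/2}/p .$$

The upper bound follows from $(w-\gamma)_+^2\le2(p\gamma)^{-2}e^{p\gamma(w-\gamma)}$ and the moment generating function, since $p\gamma^3\to0$. The lower bound follows from $\mathbb E(T_\gamma)_{ij}^2\ge p^{-1}\mathbb P(W_{ij}>\gamma+p^{-1/2})$ and Cramér's theorem.

The Frobenius norm of $T_\gamma$ and the Euclidean norms of its rows are $1$-Lipschitz functions of $W$. Apply (16) to these $n+1$ functions with $u=A\gamma_o$. With high probability,

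$$\|T_\gamma\|_F^2\le n^{1+o(1)}\frac Np+o(n\gamma_o^2),\qquad\max_i\sum_j(T_\gamma)_{ij}^2\le n^{o(1)}\frac Np+A\gamma_o^2 .\tag{17}$$

If $N\ge1$, we also get $\|T_\gamma\|_F^2\ge n^{1-o(1)}N/p$. Now

$$\frac Np=\frac1{\sqrt p}\Big(\frac{n^2}p\Big)^{(1-s^2)/2}\ \text{ for }\gamma=s\gamma_c,\qquad\frac Np=\frac{n^{1-s^2}}p\ \text{ for }\gamma=s\gamma_o .$$

Since $n^2/p\ge n^\delta$, the choices $s=1\mp\varepsilon$ give (c) and the Frobenius bounds in (d).

Finally, we have the entrywise inequality

$$\big|(T_{(1+\varepsilon)\gamma_c})_{ij}\big|\le\frac{2}{\varepsilon\gamma_c}\,(T_{(1+\varepsilon/2)\gamma_c})_{ij}^2 .$$

By the row bound in (17), applied at $\gamma=(1+\varepsilon/2)\gamma_c$, the row sums of the right side are $o(1)$. The same holds for $T_{(1+\varepsilon)\gamma_o}$, whose entries are no larger in absolute value. ∎
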